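# A SHORT PROOF OF EXPONENTIAL RATES FOR KERNEL DENSITY ESTIMATION UNDER ASSOCIATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Henriques and Oliveira obtained an exponential bound for the deviation of the kernel density estimator from its mean when the sample is stationary and associated. Their result needs a bounded density, a kernel of bounded variation, and two conditions linking the bandwidth to the decay of the covariances. This note gives a short, self-contained proof that uses neither blocks nor moment generating functions. One inequality for Lipschitz test functions shows that, up to a covariance error, the tail probability is halved each time the threshold moves by a fixed step. Under the same conditions, the exponent improves by a factor of the order of the inverse bandwidth. A version uniform on compact intervals follows for Lipschitz kernels. The last section treats geometrically and polynomially decreasing covariances.

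## 1. Introduction

The kernel estimator of a density is an average of bounded functions of the observations, so for independent data its deviations are controlled by the classical exponential inequalities. Less is immediate under association, the notion of positive dependence due to Esary, Proschan and Walkup [8]. Consistency in this setting was established by Roussas [16] and by Bagai and Prakasa Rao [3]. An exponential rate was proved by Henriques and Oliveira [11], who combined the blocking technique of Ioannides and Roussas [12] with a comparison of moment generating functions from Dewan and Prakasa Rao [7]. Their proof splits the estimator into two monotone parts, and each part into odd blocks, even blocks and a remainder. It then compares the block sums with independent ones, applies Hoeffding's lemma and optimizes a Chernoff bound. To our knowledge, the related inequalities for associated sums, such as those of Oliveira [15] and Sung [17], also rest on blocks and moment generating functions. Cumulants offer another route under specific decay rates for the dependence, see Kallabis and Neumann [13].

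Here we prove the main theorem of [11] without any of these steps. Since the kernel is nonnegative, deleting the terms close in time to a given observation lowers the estimator, and only by a bounded amount. This leads in three lines to an inequality for monotone Lipschitz functions of the estimator. Applied to a piecewise linear function, it gives a recursion for both tails at once. The only fact about association that we use is its definition. The resulting bound holds for every sample size, and under the assumptions of [11] it has a larger exponent than the one obtained there.

The ingredients have known origins. The covariance comparison in Section 3 is due to Newman [14], and covariance bounds with exponent $1/3$ go back to Bagai and Prakasa Rao [2]; we prove what we need of both. Deleting a neighbourhood of each summand is standard in Stein's method, see Chen [5]. That method was applied to distributional approximation under association by Daly [6] and by Goldstein and Wiroonsri [10]. Our test function inequality is an approximate form of the bounded size bias condition, whose use for concentration is due to Ghosh and Goldstein [9]. Moment bounds for approximate Stein couplings appear in Barbour, Ross and Wen [4]. The argument closest to ours is that of Arratia and Baxendale [1, Lemma 2.1], who iterate a tail recursion under the exact size bias condition. What we add is that an associated sample satisfies this condition up to an additive covariance error, and that a suitable test function carries the error through the recursion.

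## 2. Definitions and assumptions

Random variables $X_1,X_2,\dots$ are associated if
$$\operatorname{Cov}\big(\Phi(X_1,\dots,X_n),\Psi(X_1,\dots,X_n)\big)\ge 0$$
for all $n$ and all coordinatewise nondecreasing $\Phi,\Psi$ for which the covariance exists. Given a kernel $K$ and positive bandwidths $h_n\to0$, the estimator is
$$\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$
We work under the following assumptions.

**(A1)** The sequence $X_1,X_2,\dots$ is strictly stationary and associated, the covariances $\operatorname{Cov}(X_1,X_j)$, $j\ge2$, exist, and $X_1$ has a density $f$ bounded by $B$.

**(A2)** The kernel $K$ is a probability density with finite total variation $V$.

As $K$ is integrable, $\inf K=0$, and therefore $0\le K\le V$. The covariances in (A1) are nonnegative. For an integer $p\ge1$, put
$$u(p)=\sum_{j=p+2}^{\infty}\operatorname{Cov}^{1/3}(X_1,X_j).$$
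The conditions of [11] require positive integers $p_n$ and a constant $C_1$ such that
$$\frac{nh_n^2}{p_n}\longrightarrow\infty, \tag{2.1}$$
$$\frac{nh_n^2}{p_n^2}\exp\Big(\frac{nh_n}{p_n}\Big)\,u(p_n)\le C_1<\infty. \tag{2.2}$$

The main result of [11] is Theorem 4.3 of the preprint version, to which all our comparisons refer. Besides (A1), (A2), (2.1) and (2.2), it assumes that $f$ is continuous and that $K$ is a difference of two nondecreasing functions with integrable derivatives. It states that, for $\varepsilon$ in a bounded interval $(0,\varepsilon_0)$ and $n$ large,
$$P\big(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\big)\le D\exp\Big(-\frac{\varepsilon^2nh_n^2}{144\,C\,p_n}\Big). \tag{2.3}$$
Here $\varepsilon_0$ and $C$ are positive constants determined by the two monotone functions, and $D\ge4$. Their exact values will not matter, since we prove (2.3) with $D=3$ for every $C>0$ and every $\varepsilon_0>0$.

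We now fix $n$, $x$ and an integer $p\ge1$, and write $h=h_n$. Set
$$G(y)=\frac1{nh}K\Big(\frac{x-y}h\Big),\qquad Y_i=G(X_i),\qquad W=\sum_{i=1}^nY_i=\hat f_n(x).$$
The function $G$ has total variation $v=V/(nh)$ and takes values in $[0,v]$. Moreover,
$$\mu:=EW=\int K(s)f(x-hs)\,ds\le B.$$

## 3. Some preliminary results

The first lemma is the only place where association is used.

**Lemma 3.1.** *Assume (A1) and (A2). Let $g$ be 1-Lipschitz, $1\le i\le n$ and $J\subset\{1,\dots,n\}\setminus\{i\}$. Then*
$$\operatorname{Cov}\Big(Y_i,\;g\Big(\sum_{j\in J}Y_j\Big)\Big)\le(1+B)\,v^2\sum_{j\in J}\operatorname{Cov}^{1/3}(X_i,X_j).$$

*Proof.* For functions of $(x_1,\dots,x_n)$, write $\varphi\ll\Phi$ when both $\Phi+\varphi$ and $\Phi-\varphi$ are coordinatewise nondecreasing. If $\varphi\ll\Phi$ and $\psi\ll\Psi$ then, evaluating the functions at the sample,
$$2\operatorname{Cov}(\Phi,\Psi)-2\operatorname{Cov}(\varphi,\psi)=\operatorname{Cov}(\Phi+\varphi,\Psi-\psi)+\operatorname{Cov}(\Phi-\varphi,\Psi+\psi)\ge0. \tag{3.1}$$

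Let $H(y)\in[0,v]$ be the variation of $G$ on $(-\infty,y]$. Since $|G(y')-G(y)|\le H(y')-H(y)$ for $y\le y'$, we have $G(x_i)\ll H(x_i)$ and $g\big(\sum_JG(x_j)\big)\ll\sum_JH(x_j)$. By (3.1), the covariance in the statement is at most $\sum_{j\in J}\operatorname{Cov}(H(X_i),H(X_j))$.

For $\delta>0$, the average $H_\delta(y)=\delta^{-1}\int_0^\delta H(y+t)\,dt$ is $(v/\delta)$-Lipschitz, and it satisfies $H\le H_\delta\le v$ and $\int(H_\delta-H)\le v\delta/2$. Hence $m=EH(X_1)$ and $m_\delta=EH_\delta(X_1)$ satisfy $m_\delta^2-m^2\le 2v\cdot Bv\delta/2$. Using $0\le H\le H_\delta$, and then (3.1) with $H_\delta(y)\ll vy/\delta$, we get
$$\begin{aligned}
\operatorname{Cov}(H(X_i),H(X_j))&\le\operatorname{Cov}(H_\delta(X_i),H_\delta(X_j))+m_\delta^2-m^2\\
&\le v^2\big(\delta^{-2}\operatorname{Cov}(X_i,X_j)+B\delta\big).
\end{aligned}$$
Take $\delta=\operatorname{Cov}^{1/3}(X_i,X_j)$, or let $\delta\to0$ if this covariance vanishes. ∎

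The second lemma is the approximate size bias inequality mentioned in the introduction.

**Lemma 3.2.** *Assume (A1) and (A2), and let $c=3pv$ and $R=2n(1+B)v^2u(p)$. For every nondecreasing 1-Lipschitz function $g$,*
$$E[Wg(W)]\le\mu\,Eg(W+c)+R.$$

*Proof.* Let $W_i$ be the sum of the $Y_j$ with $1\le j\le n$ and $|j-i|>p$. At most $2p+1\le 3p$ terms of $W$ are left out, so $W_i\le W\le W_i+c$. As $Y_i\ge0$ and $g$ is nondecreasing,
$$\begin{aligned}
E[Y_i\,g(W)]&\le E[Y_i\,g(W_i+c)]\\
&=EY_i\;Eg(W_i+c)+\operatorname{Cov}\big(Y_i,g(W_i+c)\big)\\
&\le EY_i\;Eg(W+c)+2(1+B)v^2u(p).
\end{aligned}$$
The last step uses Lemma 3.1 and stationarity, each lag greater than $p$ occurring at most twice. Now sum over $i$. ∎

## 4. Main results

We begin with an inequality that needs neither (2.1) nor (2.2).

**Theorem 4.1.** *Assume (A1) and (A2). For all integers $n,p\ge1$, all $x\in\mathbb R$ and all $\varepsilon>0$,*
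$$P\big(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2}{9V(\varepsilon+4B)}\,\frac{nh_n}{p}\Big)+\frac{(1+B)V}{B}\,\frac{u(p)}{p\,h_n}. \tag{4.1}$$

*Proof.* Put $S=W-\mu$, $Q(t)=P(|S|>t)$ and $d=c+4Bc/\varepsilon$. Given $t\ge\varepsilon/2$, let $\psi$ be the continuous odd function that vanishes on $[0,t+c]$, has slope 1 on $[t+c,t+d]$, and is constant on $[t+d,\infty)$. Lemma 3.2 with $g(w)=\psi(w-\mu)$ gives
$$E[S\psi(S)]\le\mu\,E[\psi(S+c)-\psi(S)]+R.$$
On the left, $S\psi(S)$ is nonnegative, and it is at least $t(d-c)\ge2Bc$ when $|S|>t+d$. On the right, $\psi(S+c)-\psi(S)$ lies in $[0,c]$, and it vanishes when $|S|\le t$. Since $\mu\le B$, it follows that $2Bc\,Q(t+d)\le Bc\,Q(t)+R$, that is,
$$Q(t+d)\le\frac12\,Q(t)+\frac R{2Bc},\qquad t\ge\frac\varepsilon2 .$$
Starting from $Q(\varepsilon/2)\le1$ and applying this $k=\lfloor\varepsilon/(2d)\rfloor$ times, we obtain
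$$Q(\varepsilon)\le Q(\varepsilon/2+kd)\le2^{-k}+\frac R{Bc}\le2^{1-\varepsilon/(2d)}+\frac R{Bc}.$$
Finally,
$$\frac\varepsilon{2d}=\frac{\varepsilon^2}{6V(\varepsilon+4B)}\,\frac{nh}p,\qquad\frac R{Bc}=\frac{2(1+B)V}{3B}\,\frac{u(p)}{ph},$$
and $\log2>2/3$. ∎

The theorem of Henriques and Oliveira follows by substitution. Define
$$\alpha(\varepsilon)=\min\Big\{\frac12,\;\frac{\varepsilon^2}{9V(\varepsilon+4B)}\Big\}.$$

**Theorem 4.2.** *Assume (A1), (A2), (2.1) and (2.2). There is an $n_0$ such that, for all $n\ge n_0$, $x\in\mathbb R$ and $\varepsilon>0$,*
$$P\big(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\big)\le3\exp\Big(-\alpha(\varepsilon)\,\frac{nh_n}{p_n}\Big). \tag{4.2}$$
*In particular, given any $C>0$ and $\varepsilon_0>0$, for all sufficiently large $n$ inequality (2.3) holds with $D=3$ for every $x\in\mathbb R$ and every $\varepsilon\in(0,\varepsilon_0]$.*

*Proof.* Let $N_n=nh_n/p_n$. Condition (2.1) says that $N_nh_n\to\infty$, so also $N_n\to\infty$. By (2.2),
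$$\frac{u(p_n)}{p_nh_n}\le C_1\,\frac{N_n}{(N_nh_n)^2}\,e^{-N_n}=o\big(e^{-N_n/2}\big).$$
Thus, for $p=p_n$, the last term of (4.1) is eventually at most $e^{-N_n/2}$, which proves (4.2).

The exponent in (2.3) is $-\varepsilon^2h_nN_n/(144C)$. Since $\alpha(\varepsilon)/\varepsilon^2$ is nonincreasing, (4.2) implies (2.3) on $(0,\varepsilon_0]$ as soon as $h_n\le144\,C\,\alpha(\varepsilon_0)/\varepsilon_0^2$. ∎

For Lipschitz kernels, the usual covering argument, also used in [11], makes the bound uniform.

**Theorem 4.3.** *Assume (A1), (A2), (2.1) and (2.2), and let $K$ be Lipschitz. For every compact interval $I$, every $\varepsilon>0$ and all sufficiently large $n$,*
$$P\Big(\sup_{x\in I}|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\Big)\le\exp\Big(-\frac{\alpha(\varepsilon/2)}2\,\frac{nh_n}{p_n}\Big).$$

*Proof.* If $\theta$ is a Lipschitz constant of $K$, then $\hat f_n-E\hat f_n$ is $(2\theta/h_n^2)$-Lipschitz. Cover $I$ by intervals of length $\varepsilon h_n^2/(2\theta)$. By (2.1), $O(h_n^{-2})=O(N_n^2)$ of them suffice. If the supremum exceeds $\varepsilon$, the deviation exceeds $\varepsilon/2$ at one of the midpoints. By (4.2), this has probability $O(N_n^2)\,e^{-\alpha(\varepsilon/2)N_n}$, and $N_n\to\infty$. ∎

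When $p_n\sim nh_n^3\to\infty$, condition (2.1) holds automatically and the exponent above has order $h_n^{-2}$. For large $n$ this implies the uniform bound of [11, Theorem 4.4], whose exponent has order $h_n^{-1}$.

## 5. Some examples

Every example of [11] satisfying (2.1) and (2.2) is covered by Theorem 4.2. Better bounds can come from choosing $p$ directly in (4.1). We consider geometric decay first.

**Corollary 5.1.** *Assume (A1) and (A2), that $\operatorname{Cov}(X_1,X_j)=O(\rho^j)$ for some $\rho\in(0,1)$, and that $nh_n/\log^2n\to\infty$. For every $\varepsilon>0$ there is a $\kappa>0$ such that, for all sufficiently large $n$,*
$$\sup_{x\in\mathbb R}P\big(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\big)\le\exp\big(-\kappa\sqrt{nh_n}\big).$$

*Proof.* Take $p=\lceil\sqrt{nh_n}\rceil$ in (4.1). The first exponent has order $\sqrt{nh_n}$. Since $1/h_n\le n$ eventually, the second term is $O(n\rho^{p/3})$, and $\log n=o(p)$. ∎

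In the geometric example of [11], the sequence $nh_n/p_n^2$ is bounded, so the exponent in (2.3) is only $O(h_n\sqrt{nh_n})$.

Polynomial decay is handled in the same way.

**Corollary 5.2.** *Assume (A1) and (A2), that $\operatorname{Cov}(X_1,X_j)=O(j^{-a})$ for some $a>3$, and that $h_n=n^{-\beta}$ with $0<\beta<1$. For every $\varepsilon>0$,*
$$\sup_{x\in\mathbb R}P\big(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\big)=O\big(n^{\beta-a(1-\beta)/3}\log^{a/3}n\big).$$

*Proof.* Take $p=\lceil\eta\,nh_n/\log n\rceil$ in (4.1), with $\eta>0$. As $u(p)=O(p^{1-a/3})$, the second term is $O(h_n^{-1}p^{-a/3})$, which is the stated order. The first term is smaller than any prescribed power of $1/n$ if $\eta$ is chosen small enough. ∎

If in addition $a(1-\beta)>3(1+\beta)$, these probabilities are summable, so $\hat f_n(x)-E\hat f_n(x)\to0$ almost surely for each $x$.
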